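# LIMITS TO THE ESTIMATION OF THE QUADRATIC RISK OF LINEAR REGRESSION WITH A LARGE NUMBER OF NORMAL PREDICTORS

Claude

*Autonomous unpublished manuscript*

$1^o$ For $n$ normal predictors and $N$ observations, $n/N\to\lambda>0$, we construct a linear regression procedure with bounded coefficients whose realized quadratic risk has no uniformly consistent estimator, even for well-conditioned covariance matrices. Under a suitable prior, the risk is asymptotically independent of the sample.

$2^o$ Let the true regression be known, and let the covariance matrix have its spectrum in $[1-a,1]$ with at most $r$ eigenvalues below 1, where $\sqrt N\ll r\ll N$. We prove that, for the least favorable procedure, the sample is asymptotically useless for estimating the risk if and only if $a\le\sqrt\lambda$.

$3^o$ For bounded covariances and coefficients, all $n\ge2$ and $N$, and $m$ additional test observations, we show that the minimax mean squared error for the least favorable procedure is of the order $\min\{n/N,\,1/(m+1)\}$.

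Let $\mathfrak X$ be a sample of $N$ independent pairs $(\mathbf x,y)$, where
$$\mathbf x\sim N(0,\Sigma)\ \text{ in }\mathbb R^n,\qquad y=\mathbf k^T\mathbf x+\sigma_0\xi,$$
and $\xi\sim N(0,1)$ is independent of $\mathbf x$. We write $X$ for the $N\times n$ matrix of predictors and $S=X^TX/N$. A *procedure* is a measurable function $\widehat{\mathbf k}=\widehat{\mathbf k}(\mathfrak X)$. On a new observation, the fitted regression has the risk
$$R=\mathbf E\,[(y-\widehat{\mathbf k}^T\mathbf x)^2\mid\mathfrak X]=\sigma_0^2+T,\qquad T=\mathbf w^T\Sigma\mathbf w,\quad \mathbf w=\widehat{\mathbf k}-\mathbf k. \tag{1}$$
An *estimator* $\widehat R$ is any function of the sample, possibly randomized. It may be designed for the given procedure and may rerun it any number of times. Cross-validation and the bootstrap are particular cases.

Serdobolskii [1, Chapter VIII] found the leading part of the risk for generalized ridge regressions depending on an arbitrary function, and estimated it from the training sample uniformly over a wide class of populations. Consistent estimators for $n$ comparable with $N$ are now known for ridge regression [2], convex penalized M-estimators [3], gradient descent [4], and polynomial spectral filters [5]. These results suggest a general question. Does every known procedure have such an estimator, at least for normal populations?

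The earlier negative results do not settle this. Those of [6, 7] concern the mean risk, and the effect in [6] occurs in a fixed dimension, where (1) is easily estimated. For least squares, cross-validation fails to follow the fluctuations of (1) [8], but these fluctuations vanish when $\lambda<1$. The closest work is that of Gastpar, Nachum, Shafer and Weinberger [9, 10]. They exhibit classifiers whose realized error cannot be estimated, using noiseless labels given by parities or other nearly orthogonal functions.

We show that the answer is negative in the normal linear model. For $0<a<1$ denote
$$\mathfrak N(a,r)=\{\Sigma:\ (1-a)I\le\Sigma\le I,\ \ \operatorname{rank}(I-\Sigma)\le r\}.$$
Until the end of the proof of Theorem 2, we regard $\mathbf k$ and $\sigma_0$ as known and assume $n/N\to\lambda\in(0,\infty)$. Define
$$V_N(a,r)=\sup_{\widehat{\mathbf k}:\,|\mathbf w|\le1}\ \inf_{\widehat R}\ \sup_{\Sigma\in\mathfrak N(a,r)}\mathbf E\,(\widehat R-R)^2 .$$
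The midpoint $\sigma_0^2+(1-a/2)|\mathbf w|^2$ of the a priori range of $R$ gives $V_N\le a^2/4$. Our purpose is to find when the sample improves on this value.

The boundary $a=\sqrt\lambda$ is the known threshold at which exceptional eigenvalues become visible in $S$ [11, 12]. Invisibility alone does not obstruct risk estimation, since a direction that the procedure cannot find does not affect (1). We need a procedure that finds an exceptional direction with probability $1/2$, while nothing in the sample shows whether it has succeeded. Our procedure searches a fixed catalogue of exponential size. It is a counterexample, and we make no claim about the procedures in common use.

The catalogue uses the idea of random coding at the level of the information density [13]. The argument for $a>\sqrt\lambda$ is related to the positivity principle for overlaps in spin glasses [14].

## Spectral Facts for Normal Samples

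Let $Y$ be an $N\times n$ matrix of independent standard normal variables, so that we may write $X=Y\Sigma^{1/2}$. Let $F_\lambda$ be the Marchenko–Pastur law, and denote
$$u_*=\big(\max(0,1-\sqrt\lambda)\big)^2,\qquad \Gamma(z)=\lambda\int(u+z)^{-1}dF_\lambda(u),\quad z>-u_*.$$
The norm $\|\cdot\|$ is spectral. The letters $c,C$ denote positive constants that do not depend on $N$. We collect the known results that we need.

LEMMA 1.

$1^o$ [15] *The empirical spectral law of $Y^TY/N$ converges to $F_\lambda$ in probability, and*
$$z=\frac{\lambda}{\Gamma(z)}-\frac1{1+\Gamma(z)}. \tag{2}$$

$2^o$ [16] *For $t>0$, the probability that $\|Y\|>\sqrt N+\sqrt n+t$ is at most $e^{-t^2/2}$. For $n\le N$, so is the probability that the least singular value of $Y$ is below $\sqrt N-\sqrt n-t$.*

$3^o$ [17] *Let $g\in\mathbb R$, $\mathbf g_1\in\mathbb R^N$, $\mathbf g_2\in\mathbb R^n$ be standard normal and independent of each other and of $Y$. For a compact $K\subset\mathbb R^n$ and any real $s$,*
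$$\mathbf P\Big(\min_{\mathbf t\in K}(|Y\mathbf t|+g|\mathbf t|)\ge s\Big)\ge\mathbf P\Big(\min_{\mathbf t\in K}(|\mathbf g_1||\mathbf t|+\mathbf g_2^T\mathbf t)\ge s\Big).$$

$4^o$ [1, Lemma 8.1] *If $r=o(N)$ and $z>0$, then, uniformly in $\Sigma\in\mathfrak N(a,r)$,*
$$\big\|\mathbf E\,(S+zI)^{-1}-\big(zI+\Sigma/(1+\Gamma(z))\big)^{-1}\big\|\to0 .$$

$5^o$ [18] *For $n<N$, the density of $S$ is proportional to $(\det S)^{(N-n-1)/2}\exp(-N\operatorname{tr}\Sigma^{-1}S/2)$. For a fixed $\mathbf v\ne0$, we have $N\,\mathbf v^T\Sigma^{-1}\mathbf v/\mathbf v^TS^{-1}\mathbf v\sim\chi^2_{N-n+1}$.*

To obtain statement 4 in this form, note that $X-Y$ has rank at most $r$. The eigenvalue counting functions of $S$ and $Y^TY/N$ therefore differ by at most $r$, and the function $s_0(1/z)$ of [1] tends to $1-\lambda+z\Gamma(z)=1/(1+\Gamma(z))$.

**Remark 1.** On the interval of $\gamma>0$ with $\gamma/(1+\gamma)<\sqrt\lambda$, the function $\lambda/\gamma-1/(1+\gamma)$ decreases from $\infty$ to $-u_*$. Since $\Gamma$ is continuous and vanishes at infinity, it is the inverse of this function. In particular, $\Gamma$ takes every value in this interval.

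## Posterior Distributions Given a Random Catalogue

Let $\Theta=(\theta_1,\dots,\theta_r)$ be a random parameter and $X$ an observation. Fix a probability measure $\nu$ and a number $0<\varepsilon<1$. Independently for each $j$, and independently of $(\Theta,X)$, draw:

- a real *level* $\ell_j$ from a given law;
- a Poisson process of *decoys* with the intensity $\varepsilon(1-\varepsilon)^{-1}e^{\ell_j}\nu$;
- a coin with the success probability $\varepsilon$.

The unordered list $\Pi_j$ consists of the decoys and, if the coin succeeds, of $\theta_j$. Elements are counted with multiplicity. We call $\mathfrak C=(\ell_j,\Pi_j)_{j\le r}$ the *catalogue*.

**Remark 2.** Given $\Theta$, the catalogue is independent of $X$. Conditioning on a value of $\mathfrak C$ therefore changes the prior and preserves the sampling law. Once this value is fixed, a function of $(X,\mathfrak C)$ is an ordinary non-randomized procedure.

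LEMMA 2. *Suppose that, given $X$, the $\theta_j$ are independent with densities $f_j$ with respect to $\nu$. Assign to $\mathbf v\in\Pi_j$ the weight $\omega_j(\mathbf v)=e^{-\ell_j}f_j(\mathbf v)$. Then, given $(X,\mathfrak C)$, the $\theta_j$ are independent, with laws proportional to*
$$f_j\,\nu+\sum_{\mathbf v\in\Pi_j}\omega_j(\mathbf v)\,\delta_{\mathbf v}. \tag{3}$$
*Given $\Theta$, $X$, the levels and the coins, the total weight of the decoys in $\Pi_j$ has the mean $\varepsilon/(1-\varepsilon)$.*

Proof. Fix $X$ and the levels. The pairs $(\theta_j,\Pi_j)$ are then independent, so we consider one pair and omit the index. Let $\Pi^0$ be the process of decoys. The Mecke formula [19] states that, for $G\ge0$,
$$\mathbf E\sum_{\mathbf v\in\Pi^0}G(\mathbf v,\Pi^0)=\frac{\varepsilon e^{\ell}}{1-\varepsilon}\int\mathbf E\,G(\mathbf v,\Pi^0+\delta_{\mathbf v})\,\nu(d\mathbf v).$$
We apply it to the term in which the coin succeeds. For any $H\ge0$ this gives
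$$\mathbf E\,H(\theta,\Pi)=(1-\varepsilon)\,\mathbf E\Big[\int H(\mathbf v,\Pi^0)f(\mathbf v)\,\nu(d\mathbf v)+\sum_{\mathbf v\in\Pi^0}\omega(\mathbf v)H(\mathbf v,\Pi^0)\Big],$$
which proves (3). The last statement follows from $\int f\,d\nu=1$. □

An element of weight close to 1 is thus in real doubt. A single list seldom contains one. We need many parameters $\theta_j$ that fit into one well-conditioned covariance matrix and are independent a posteriori.

## A Risk Independent of the Sample

In this section $r/\sqrt N\to\infty$ and $r=o(N)$. Fix $0<b<\min(1,\sqrt\lambda)$ and put $\gamma=b/(1-b)$. By Remark 1 there is $z>-u_*$ with $\Gamma(z)=\gamma$. This $z$ may be negative. For an $n\times r$ matrix $\Theta$ with columns $\theta_j$, denote
$$\Sigma_\Theta=(I+\Theta\Theta^T)^{-1},\qquad \mathcal G=\{\Theta:\ \|\Theta^T\Theta-\gamma I\|\le\delta\}.$$
On the compact set $\mathcal G$ we take the prior density proportional to
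$$\det(I+\Theta\Theta^T)^{-N/2}\exp(-Nz\operatorname{tr}\Theta^T\Theta/2). \tag{4}$$
Put $B=N^{-1}(S+zI)^{-1}$ and $\nu=N(0,I/N)$. When $B>0$, let $f$ be the density of $N(0,B)$ with respect to $\nu$.

LEMMA 3. *There exist non-random sequences $\delta\to0$, $h$, and $L$ with $1\le L=o(r)$, and events $\mathcal E$ determined by $S$ with $\mathbf P(\mathcal E)\to1$, such that the following holds uniformly on $\mathcal E$.*

$1^o$ *$0<B\le CI/N$.*

$2^o$ *The posterior law of $\Theta$ is within $o(1)$ in total variation of the law with independent $N(0,B)$ columns.*

$3^o$ *If $\theta\sim N(0,B)$, then $|\log f(\theta)-h|\le L$ with probability $1-o(1)$.*

Proof. We start with an arbitrary sequence $\delta\to0$. All estimates for $X$ will be uniform in $\Theta\in\mathcal G$. Let $P$ project onto the columns of $\Theta$, and put $\Sigma_0=I-bP$ and $X_0=Y\Sigma_0^{1/2}$. Then
$$\operatorname{rank}(X-X_0)\le r,\qquad \|X-X_0\|\le\delta\|Y\|=O_P(\delta\sqrt N). \tag{5}$$

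Put $c_0=(z+u_*)/2$. We claim that $S+zI\ge c_0I$ with probability tending to 1. For $\lambda\ge1$ this is obvious, since $z>0$.

For $\lambda<1$, apply statement 3 of Lemma 1 to $K=\{\Sigma_0^{1/2}\mathbf e:|\mathbf e|=1\}$. If $\mathbf t=\Sigma_0^{1/2}\mathbf e$ and $s=|(I-P)\mathbf e|$, then
$$|\mathbf t|=\sqrt{1-b+bs^2},\qquad \mathbf g_2^T\mathbf t\ge-s|\mathbf g_2|-|P\mathbf g_2|.$$
Hence the least singular value of $X_0/\sqrt N$ is at least
$$\min_{0\le s\le1}\big(\sqrt{1-b+bs^2}-s\sqrt\lambda\big)-o_P(1).$$
The function in parentheses is convex, and its derivative at $s=1$ is $b-\sqrt\lambda<0$. Its minimum is therefore $1-\sqrt\lambda$. With (5), this proves the claim and statement 1.

The function $1/\max(u+z,c_0)$ is bounded and monotone. Comparing the eigenvalue counting functions of $S$ and $Y^TY/N$, we find that, on the event $S+zI\ge c_0I$, the trace $\operatorname{tr}B$ differs by $O(r/N)$ from a function of $Y$ alone. This function tends to $\Gamma(z)=\gamma$ in probability, and the comparison does not involve $\delta$. We now let $\delta\to0$ so slowly that $\sqrt{r/N}=o(\delta)$ and $|\operatorname{tr}B-\gamma|\le\delta/2$ with probability tending to 1.

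Let $s_1,\dots,s_n$ be the square roots of the eigenvalues of $S$, and define
$$F(X)=\frac12\sum_{i=1}^n\big(d_i^{-1}-1+\log d_i\big),\qquad d_i=\max(s_i^2+z,c_0).$$
Each summand is a Lipschitz function of $s_i$. By Mirsky's inequality for singular values, $|F(X)-F(X')|$ is at most $C/\sqrt N$ times the nuclear norm of $X-X'$. This has two consequences. By (5), $F(X)-F(X_0)=O_P(r\delta)$. Also, $F$ is $C$-Lipschitz in the Frobenius norm, so $\operatorname{var}F(X_0)\le C$ by the Gaussian Poincaré inequality.

By rotation invariance, $h=\mathbf E\,F(X_0)$ does not depend on $\Theta$. Choose $L$ with $\sqrt N+r\delta\ll L\ll r$, and put
$$\mathcal E=\{S+zI\ge c_0I,\ \ |\operatorname{tr}B-\gamma|\le\delta/2,\ \ |F(X)-h|\le L/2\}.$$
Then $\mathbf P(\mathcal E)\to1$. On $\mathcal E$, the variable $\log f(\theta)$ has the mean $F(X)$ and the variance $\operatorname{tr}(I-NB)^2/2\le CN$. Statement 3 follows.

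Finally, the determinant in (4) cancels the determinant in the likelihood. The posterior density is proportional to
$$\operatorname{ind}(\Theta\in\mathcal G)\prod_{j=1}^r\exp\big(-N\theta_j^T(S+zI)\theta_j/2\big).$$
On $\mathcal E$, this is the law of independent $N(0,B)$ columns conditioned on $\mathcal G$. For independent columns and a unit $\mathbf e\in\mathbb R^r$, we have $\Theta\mathbf e\sim N(0,B)$. Bernstein's inequality for $|\Theta\mathbf e|^2$, applied on a $1/4$-net of at most $9^r$ vectors, gives
$$\|\Theta^T\Theta-(\operatorname{tr}B)I\|\le C\sqrt{r/N}$$
with probability at least $1-2e^{-r}$. Thus $\mathcal G$ has probability $1-o(1)$ under the product law. This proves statement 2. □

THEOREM 1. *Let $n/N\to\lambda\in(0,\infty)$, $r/\sqrt N\to\infty$, $0<a<1$, and $a\le\sqrt\lambda$. Let $\mu$ be either the uniform law on $[1-a,1]$ or the law with mass $1/2$ at each end of this interval. Then there exist unit vectors $\mathbf w=\mathbf w_N(S)$ and priors on $\mathfrak N(a,r)$ such that the excess risk $T$ of the procedure $\widehat{\mathbf k}=\mathbf k+\mathbf w$ satisfies*
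$$\mathbf E\int_0^1\big|\,\mathbf P(T\le t\mid\mathfrak X)-\mu[0,t]\,\big|\,dt\to0. \tag{6}$$

Proof. Decreasing $r$ if necessary, we assume $r=o(N)$. The responses carry no information on $\Sigma$ beyond $X$, so we may condition on $X$ alone. Fix $0<b<a$, an integer $p$, and positive numbers $\alpha_1,\dots,\alpha_p$ with sum 1. Take the prior (4). For large $N$, all $\Sigma_\Theta$ with $\Theta\in\mathcal G$ belong to $\mathfrak N(a,r)$.

Form the catalogue with levels uniform on $[h-2L,h+2L]$, and let $\varepsilon\to0$ so slowly that $\varepsilon^2r/L\to\infty$. Besides the actual law $\mathbf P$ of $(X,\Theta,\mathfrak C)$, consider a law $\mathbf Q$ with the same distribution of $X$ and the same rule for forming the catalogue. Under $\mathbf Q$, the columns of $\Theta$ given $X$ are independent $N(0,B)$, where we set $B=I/N$ outside $\mathcal E$. By Lemma 3, the two laws differ by $o(1)$ in total variation. We first work under $\mathbf Q$, where Lemma 2 applies.

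Call the index $j$ *balanced* if $\Pi_j$ contains an element $\mathbf v_j$ such that
$$|\log\omega_j(\mathbf v_j)|\le\varepsilon,\qquad \big||\mathbf v_j|^2-\gamma\big|\le\delta,$$
and the other elements have total weight at most $\sqrt\varepsilon$. For small $\varepsilon$ such an element is unique. Being balanced is determined by $(S,\mathfrak C)$.

Fix $X$ in $\mathcal E$. With probability $1-o(1)$, the vector $\theta_j$ has the required length and $|\log f(\theta_j)-h|\le L$. The coin then succeeds with probability $\varepsilon$, and the level falls within $\varepsilon$ of $\log f(\theta_j)$ with probability $\varepsilon/(2L)$. By Markov's inequality, the decoys weigh at most $\sqrt\varepsilon$ with conditional probability $1-o(1)$.

The indices are therefore balanced independently, each with probability at least $\varepsilon^2/(3L)$ for large $N$. With probability tending to 1, at least $p$ of them are balanced. Let $j_1,\dots,j_p$ be the first $p$. We define $\mathbf w$ as the unit vector in the direction of
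$$\widetilde{\mathbf w}=\gamma^{-1/2}\sum_{i=1}^p\sqrt{\alpha_i}\,\mathbf v_{j_i}.$$
If this definition fails, we take a fixed unit vector.

For balanced $j$ put $\beta_j=\operatorname{ind}(\theta_j=\mathbf v_j)$. By (3), given $(X,\mathfrak C)$, these indicators are independent and each equals 1 with probability $1/2+o(1)$. The conditional probability that $\theta_j$ is another element of $\Pi_j$ is at most $\sqrt\varepsilon$.

We now express $T$ through the $\beta_j$. For a balanced $j$, consider
$$\sum_{i\ne j}(\theta_i^T\mathbf v_j)^2+\operatorname{ind}(\text{coin $j$ fails})\,(\theta_j^T\mathbf v_j)^2 .$$
Given $X$, $\ell_j$, $\Pi_j$ and the $j$th coin, the columns occurring here are independent $N(0,B)$. The sum is thus stochastically bounded by $C\chi_r^2/N$. By the union bound, with probability tending to 1 it is at most $2Cr/N$ for all balanced $j$ simultaneously. Consequently, for the $p$ selected indices,
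$$|\Theta^T\mathbf v_j-\gamma\beta_j\mathbf e_j|\to0\quad\text{in probability}, \tag{7}$$
where $\mathbf e_j$ is the $j$th coordinate vector.

For two different selected indices $i,j$, relation (7) gives $\beta_i\mathbf v_i^T\mathbf v_j\to0$. The inner product is a function of $(X,\mathfrak C)$, and $\beta_i=1$ has conditional probability $1/2+o(1)$. Hence $\mathbf v_i^T\mathbf v_j\to0$ and $|\widetilde{\mathbf w}|\to1$ in probability. Since $\|\Theta^T\Theta-\gamma I\|\to0$ in probability, we obtain
$$T=1-\mathbf w^T\Theta(I+\Theta^T\Theta)^{-1}\Theta^T\mathbf w=1-b\sum_{i=1}^p\alpha_i\beta_{j_i}+o_P(1).$$
Let $\mu'$ be the law of $1-b\sum\alpha_i\beta_i'$, where the $\beta_i'$ are independent fair bits. Since $0\le T\le1$, under $\mathbf Q$ we have
$$\mathbf E\int_0^1\big|\mathbf E\,[\operatorname{ind}(T\le t)-\mu'[0,t]\mid X,\mathfrak C]\big|\,dt\to0. \tag{8}$$

For a bounded variable $Z$, the quantity $\mathbf E|\mathbf E[Z\mid X,\mathfrak C]|$ is the supremum of $\mathbf E\,gZ$ over functions $g(X,\mathfrak C)$ with $|g|\le1$. Thus (8) also holds under $\mathbf P$.

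Fix a value of $\mathfrak C$ for which the conditional expectation in (8) does not exceed its mean. By Remark 2, this gives a procedure and a prior satisfying (6) with $\mu'$ in place of $\mu$.

For the two-point law take $p=1$. For the uniform law take $\alpha_i=2^{-i}/(1-2^{-p})$. Letting $b\uparrow a$, and in the second case $p\to\infty$, sufficiently slowly with $N$, we obtain (6). □

## The Threshold for the Usefulness of the Sample

We now suppose that $\sqrt\lambda<a<1$ and $r=o(N)$. Fix $b$ with $\sqrt\lambda<b<a$. Let $\mathcal L(\Sigma)$ be the span of the eigenvectors of $\Sigma$ with eigenvalues at most $1-b$. Let $U=U(S)$ be the span of the eigenvectors for the $r$ least eigenvalues of $S$, and let $P_U$ project onto $U$.

LEMMA 4. *Put $q=(1-\lambda/b^2)/2$. There is $c_1>0$ such that, for large $N$, all $\Sigma\in\mathfrak N(a,r)$ and all unit $\mathbf v\in\mathcal L(\Sigma)$,*
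$$\mathbf P(|P_U\mathbf v|^2<q)\le e^{-c_1N}.$$

Proof. Put $u_0=(1-b)(1-\lambda/b)<u_*$ and choose $u_1\in(u_0,u_*)$. Let $\varphi$ be continuous with values in $[0,1]$, equal to 1 on $[0,u_0]$ and to 0 on $[u_1,\infty)$.

The quadratic forms $S$ and $Y^TY/N$ coincide on a subspace of codimension at most $r$. By statement 2 of Lemma 1, apart from an event of probability $e^{-cN}$, at most $r$ eigenvalues of $S$ lie below $u_1$. In this case $|P_U\mathbf v|^2\ge\mathbf v^T\varphi(S)\mathbf v$.

Next we bound the mean of the right hand side. Take any sequence of pairs $(\Sigma,\mathbf v)$. Passing to a subsequence, assume that the spectral measure of $I-\Sigma$ at $\mathbf v$ converges to a law $\rho$ on $[b,a]$. The mean spectral measures of $S$ at $\mathbf v$ are tight, since $\mathbf E\,\mathbf v^TS\mathbf v\le1$. By statement 4 of Lemma 1, they converge to $\int\mu_s\,\rho(ds)$, where
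$$\int\frac{\mu_s(du)}{u+z}=\Big(z+\frac{1-s}{1+\Gamma(z)}\Big)^{-1}=\Big(\frac\lambda{\Gamma(z)}-\frac s{1+\Gamma(z)}\Big)^{-1}.$$

This identity extends analytically in $z$. Since $\lambda/s<\sqrt\lambda$, Remark 1 gives a point $z>-u_*$ at which $\Gamma/(1+\Gamma)=\lambda/s$. The right hand side has a simple pole there. Computing the residue from (2), we find that $\mu_s$ has an atom at $(1-s)(1-\lambda/s)\le u_0$ of mass
$$\frac{1-\lambda/s^2}{1-\lambda/s}\ge2q.$$
This is the usual overlap formula for spiked matrices (cf. [12]). Hence $\mathbf E\,\mathbf v^T\varphi(S)\mathbf v\ge2q-o(1)$ uniformly.

Approximate $\varphi$ on $[0,\infty)$ within $q/4$ by a polynomial in $(1+u)^{-1}$. The corresponding quadratic form in $\mathbf v$ is a $C/\sqrt N$-Lipschitz function of $Y$, because $(I+S)^{-1}$ is. Gaussian concentration completes the proof. □

LEMMA 5. *There is $C_0$ with the following property. For each $\delta\in(0,1)$ there is $c(\delta)>0$ such that, for large $N$, all $\Sigma\in\mathfrak N(a,r)$, unit vectors $\mathbf v$ and measurable sets $A$,*
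$$\mathbf P(S+\delta\mathbf v\mathbf v^T\in A)\le e^{C_0\delta^2N}\,\mathbf P(S\in A)+e^{-c(\delta)N}.$$

Proof. Denote $N'=N-n-1$ and $\kappa=\mathbf v^T\Sigma^{-1}\mathbf v\le1/(1-a)$. By statement 5 of Lemma 1, apart from an event of probability $e^{-c(\delta)N}$,
$$\mathbf v^TS^{-1}\mathbf v\ge\frac{N\kappa}{(1+\delta)N'}.$$
Let $\psi$ be the density of $S$. When this inequality holds, the bound $\log(1+u)\ge u-u^2/2$ gives
$$\log\frac{\psi(S)}{\psi(S+\delta\mathbf v\mathbf v^T)}=\frac{N\delta\kappa}2-\frac{N'}2\log(1+\delta\,\mathbf v^TS^{-1}\mathbf v)\le\frac{N\delta^2\kappa}2+\frac{(N\delta\kappa)^2}{4N'}\le C_0\delta^2N.$$
It remains to integrate over $\{S+\delta\mathbf v\mathbf v^T\in A\}$. □

LEMMA 6. *Draw $\Sigma$ from a finitely supported prior on $\mathfrak N(a,r)$, and draw $\Sigma'$ from the posterior given $S$, conditionally independently of $\Sigma$. Put $\eta=bq^2/256$. With probability tending to 1 uniformly over the priors,*
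$$\mathbf v^T(\Sigma'^{-1}-I)\mathbf v\ge\eta\quad\text{for all unit }\mathbf v\in\mathcal L(\Sigma).$$

Proof. Write $D'=\Sigma'^{-1}-I$, so that $0\le D'\le aI/(1-a)$. For each $\Sigma$, choose a net of the unit sphere of $\mathcal L(\Sigma)$ with mesh $\eta(1-a)/2$ and at most $C^r=e^{o(N)}$ points. It suffices to prove that $\mathbf v^TD'\mathbf v>2\eta$ on this net.

Adjoin to the parameter a vector $\mathbf v$ drawn uniformly from the net, with $\mathbf v=0$ if $\mathcal L(\Sigma)=\{0\}$. For a fixed vector $\mathbf u$, let $M(\mathbf u,S)$ be the posterior probability that $\mathbf u^TD'\mathbf u\ge4\eta$. We first show that, for $t>0$,
$$\mathbf P(\mathbf v\ne0,\ M(\mathbf v,S)\le t)\le e^{-c_1N}+8\cdot5^r\,t/q. \tag{9}$$

Fix $S$. The unit vectors with $|P_U\mathbf v|^2\ge q$ are covered by at most $5^r$ caps $\{\mathbf e^T\mathbf v\ge\sqrt q/2\}$, where $\mathbf e$ runs over a $1/2$-net of the unit sphere of $U$. Let $A$ be the set of vectors in one cap with $M(\mathbf v,S)\le t$, and suppose that its posterior probability $\pi_A$ is positive.

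Take two independent posterior draws $(\Sigma,\mathbf v)$ and $(\Sigma',\mathbf v')$, each conditioned on $A$. Then $\mathbf E\,\mathbf v^T\mathbf v'=|\mathbf E\,\mathbf v|^2\ge q/4$, so that $\mathbf v^T\mathbf v'\ge q/8$ with probability at least $q/8$. Since $D'\ge b\,\mathbf v'\mathbf v'^T$, this event implies $\mathbf v^TD'\mathbf v\ge4\eta$. Therefore $t\ge q\pi_A/8$. Summing over the caps and using Lemma 4, we obtain (9).

Choose $\delta$ so small that $C_0\delta^2<c_1$ and $2C_0\delta<\eta$. Put $t=e^{-2C_0\delta^2N}$ and $S_+=S+\delta\mathbf v\mathbf v^T$. Applying Lemma 5 for each value of $(\Sigma,\mathbf v)$ and then (9), we get
$$\mathbf P(\mathbf v\ne0,\ M(\mathbf v,S_+)\le t)\le e^{-cN}.$$

The posterior law of $\Sigma'$ at $S$ is obtained from the posterior at $S_+$ by multiplying by $\exp(N\delta\,\mathbf v^TD'\mathbf v/2)$ and normalizing. If $M(\mathbf v,S_+)>t$, the posterior probability at $S$ of $\{\mathbf v^TD'\mathbf v\le2\eta\}$ is thus at most
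$$\frac{e^{N\delta\eta}}{t\,e^{2N\delta\eta}}=e^{-N\delta(\eta-2C_0\delta)}.$$
It follows that $\mathbf P(\mathbf v\ne0,\ \mathbf v^TD'\mathbf v\le2\eta)\le e^{-cN}$. Given $(\Sigma,S,\Sigma')$, the vector $\mathbf v$ is uniform on a net of $e^{o(N)}$ points. The probability that some point of the net has $\mathbf v^TD'\mathbf v\le2\eta$ is therefore at most $e^{-cN+o(N)}$. □

THEOREM 2. *Let $\mathbf k$ and $\sigma_0$ be known, $n/N\to\lambda\in(0,\infty)$, $0<a<1$, $r/\sqrt N\to\infty$, and $r/N\to0$. Then*
$$\lim V_N(a,r)=a^2/4\quad\text{if }a\le\sqrt\lambda,$$
$$\lambda/4\le\liminf V_N(a,r)\le\limsup V_N(a,r)<a^2/4\quad\text{if }a>\sqrt\lambda.$$

Proof. Apply Theorem 1 with the two-point law and with $\min(a,\sqrt\lambda)$ in place of $a$. The Bayes risk $\mathbf E\operatorname{var}(T\mid\mathfrak X)$ tends to $\min(a^2,\lambda)/4$. This proves both lower bounds and, since $V_N\le a^2/4$, the first statement.

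Let $a>\sqrt\lambda$, and take any procedure and any finitely supported prior. Normalizing $\mathbf w$ can only increase the posterior variance of $T$, so assume $|\mathbf w|=1$. Suppose that
$$\mathbf w^T\Sigma\mathbf w\le1-a+c,\qquad \mathbf w^T\Sigma'\mathbf w\ge1-c .$$
By the first inequality, the squared distance from $\mathbf w$ to $\mathcal L(\Sigma)$ is at most $c/(a-b)$. By the second, $\mathbf w^TD'\mathbf w\le c/(1-a)$. For a sufficiently small $c=c(a,\lambda)\in(0,a)$, these two facts contradict the conclusion of Lemma 6. Since $S$ is sufficient,
$$\mathbf E\,\big[\mathbf P(T\le1-a+c\mid\mathfrak X)\ \mathbf P(T\ge1-c\mid\mathfrak X)\big]\to0$$
uniformly over procedures and priors.

The smaller of the two factors thus tends to zero in mean. Apart from this mass, the posterior law of $T$ lies in an interval of length $a-c$. Consequently every such Bayes risk is at most $(a-c)^2/4+o(1)$.

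By the minimax theorem, the same bound holds for the minimax risk over any finite subset of $\mathfrak N(a,r)$. The estimator may be taken with values in $[\sigma_0^2,\sigma_0^2+1]$. By compactness, there is a finite subset approximating every $\Sigma$ within $1/N$, both in norm and in the total variation of the law of $\mathfrak X$. Hence $V_N\le(a-c)^2/4+o(1)$. □

We do not determine the limit of $V_N$ above the threshold.

## The Minimax Error for a Fixed Dimension and Sample Size

We now let $n$ and $N$ be arbitrary and the regression be unknown. Let $\mathfrak S$ be the class of centered normal populations with $\Sigma\le I$ and $\mathbf E\,y^2\le1$. The estimator may also use $m\ge0$ independent test pairs $(\mathbf x,y)$ that the procedure has not seen. Denote
$$\Delta=\min\{n/N,\ 1/(m+1)\}.$$

THEOREM 3. *There are absolute constants $c,C>0$ such that, for all $n\ge2$, $N\ge1$ and $m\ge0$,*
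$$c\Delta\le\sup_{|\widehat{\mathbf k}|\le1}\ \inf_{\widehat R}\ \sup_{\mathfrak S}\ \mathbf E\,(\widehat R-R)^2\le C\Delta .$$
*Moreover, there is a procedure with $|\widehat{\mathbf k}|\le1$ for which every estimator has $\mathbf P(|\widehat R-R|\ge c\sqrt\Delta)\ge c$ at some population in $\mathfrak S$ with $\Sigma\ge I/16$. This remains true if the training sample has a random size, independent of the observations, with any given law on $\{1,\dots,N\}$.*

Proof. We have $R\le4$. Thus the estimator 0 has a bounded error, and for $m\ge1$ the mean squared test residual has the mean squared error $2\mathbf E R^2/m\le32/m$.

Let $R^{\rm emp}$ be the mean squared training residual. Then $|R^{\rm emp}-R|$ is at most twice the spectral norm of the error of the sample second moment matrix of $(\mathbf x,y)$. For $n<N$, statement 2 of Lemma 1 gives $\mathbf E\,(R^{\rm emp}-R)^2\le Cn/N$. The upper bound follows.

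For the lower bound put $d=\lfloor n/2\rfloor$. Let $\nu$ be uniform on $\{\pm d^{-1/2}\}^d$, and let the columns $\theta_1,\dots,\theta_d$ of $\Theta$ be independent with the law $\nu$. With an absolute constant $K\ge2$ to be chosen, put
$$\tau^2=\min\Big\{\frac d{4N},\ \frac1{K^2(m+1)}\Big\},\qquad \mathbf x=\tfrac12(\mathbf u,\ \tau\Theta^T\mathbf u+\mathbf u'),$$
where $\mathbf u,\mathbf u'$ are independent $N(0,I_d)$. For odd $n$, add an independent standard normal coordinate. Let $y\sim N(0,1)$ be independent of $\mathbf x$. If $\|\Theta\|\le K$, then $I/16\le\Sigma\le I$.

Given $X$, which includes its number of rows, the $\theta_j$ are independent. Denote their posterior densities by $f_j\le2^d$ and their posterior means by $\bar\theta_j$.

Two matrices $\Theta$ differing in one sign give laws of $X$ at Kullback–Leibler divergence at most $2N\tau^2/d\le1/2$. By Pinsker's inequality, any guess of a sign errs with probability at least $1/4$. Applying this to a guess drawn from the posterior, we find $\mathbf E\,\theta_j^T\bar\theta_j\le1/2$. Hence $\mathbf P(\theta_j^T\bar\theta_j\le3/4)\ge1/7$. Also $\mathbf P(f_j(\theta_j)<e^{-3})\le e^{-3}$. The number $J$ of indices with
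$$\theta_j^T\bar\theta_j\le3/4,\qquad f_j(\theta_j)\ge e^{-3} \tag{10}$$
therefore satisfies $\mathbf E\,J\ge d/14$.

Form the catalogue with $\varepsilon=1/2$ and levels uniform on $[-3,d+1]$. Call $j$ *doubtful* if $\Pi_j$ has total weight at most 3 and contains an element $\mathbf v$ with $\omega_j(\mathbf v)\ge1/e$ and $\mathbf v^T\bar\theta_j\le3/4$.

An index satisfying (10) is doubtful if its coin succeeds, if $0\le\ell_j-\log f_j(\theta_j)\le1$, and if its decoys weigh at most 2. Given $(\Theta,X)$, this happens independently for different $j$, with probability at least $1/(20d)$. A doubtful index thus exists with probability at least
$$\mathbf E\,\big[1-(1-1/(20d))^J\big]\ge\mathbf E\,J/(40d)\ge1/560 .$$

For the first doubtful $j$ and a corresponding $\mathbf v$, take $\widehat{\mathbf k}=(\mathbf v,\mathbf e_j)/\sqrt2$, padded with a zero for odd $n$. If there is none, take $\widehat{\mathbf k}=0$. In the first case
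$$R=1+(2+\tau^2+2\tau\,\mathbf v^T\theta_j)/8 .$$

Condition on the training sample, the catalogue, and all columns other than $\theta_j$. By (3), the hypothesis $\theta_j=\mathbf v$ has probability at least $1/(4e)$. Since $\mathbf v^T\bar\theta_j\le3/4$, the set $\{\mathbf v^T\theta\le7/8\}$ has $f_j\nu$-measure at least $1/15$. The hypothesis that $\theta_j$ lies in this set therefore has probability at least $1/60$.

The risks under the two hypotheses differ by at least $\tau/32$. For any two values of $\theta_j$, the laws of the test sample have divergence at most $2m\tau^2\le1/2$, and so total variation distance at most $1/2$. Every estimator therefore errs by at least $\tau/64$ with conditional probability at least $1/120$.

Put $c_*=1/(560\cdot120)$. Hoeffding's inequality on nets of the two unit spheres gives $\mathbf E\|\Theta\|\le C$, so we can fix $K$ with $\mathbf P(\|\Theta\|>K)\le c_*/2$. There is then a value of $\mathfrak C$ for which
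$$\mathbf P(\text{a doubtful index exists}\mid\mathfrak C)/120-\mathbf P(\|\Theta\|>K\mid\mathfrak C)\ge c_*/2 .$$
This value defines the procedure. By Remark 2, for every estimator there is a $\Theta$ with $\|\Theta\|\le K$ at which $\mathbf P(|\widehat R-R|\ge\tau/64)\ge c_*/2$. Since $\tau^2\ge c\Delta$, the theorem follows. □

## Special Cases

**Example 1.** Let $m=0$. By Theorem 3, every procedure with $|\widehat{\mathbf k}|\le1$ has a risk estimator that is uniformly consistent over $\mathfrak S$ if and only if $n/N\to0$. In that case the uncorrected residual sum of squares already suffices. Any method that remains consistent for $n$ comparable with $N$ must rely on special properties of the procedure, as the estimator in [1] does.

**Example 2.** Under the conditions of Theorem 1, take the uniform law $\mu$. Its distribution function is continuous, so (6) implies that the conditional distribution functions converge uniformly, in probability. For any interval $\mathcal I=\mathcal I(\mathfrak X)$, the probability under the prior satisfies
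$$\mathbf P(R\in\mathcal I)\le\mathbf E\,|\mathcal I|/a+o(1).$$
A confidence interval with coverage $1-\alpha$ on $\mathfrak N(a,r)$ must then have mean length at least $(1-\alpha)a-o(1)$ at some population. The whole a priori range of $R$ has length $a$.

**Example 3.** Let $\lambda\ge1$, so that $a$ may be arbitrarily close to 1. Apply Theorem 1 with the two-point law to the first $n-1$ predictors. Let $x_n\sim N(0,1)$ be independent of them, and let $y=x_n+\sigma_0\xi$.

The fraction of variance explained on new data, $1-R/\operatorname{var}y$, is then asymptotically either $0$ or $a/(1+\sigma_0^2)$. Given the sample, each value has probability tending to $1/2$. For small $\sigma_0$ and $1-a$, no statistic distinguishes a useless fit from an almost perfect one asymptotically better than a coin toss.

**Example 4.** Let $\lambda<1$. By statement 2 of Lemma 1, for every non-degenerate centered normal population and all procedures simultaneously,
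$$(1-\sqrt\lambda)^2-o_P(1)\le R^{\rm emp}/R\le(1+\sqrt\lambda)^2+o_P(1).$$
Together with Example 3, this shows that the risk of every procedure can be estimated within one fixed factor, with probability tending to 1 uniformly over these populations, if and only if $\lambda<1$.

The same bounds for $\mathbf w^TS\mathbf w/T$ confine $T\le1$ to an interval of asymptotic length at most $4\sqrt\lambda/(1+\sqrt\lambda)^2$. If the rank restriction in Theorem 2 is dropped, the sample is therefore still useless for $a\le\sqrt\lambda$, and it is useful for $a>4\sqrt\lambda/(1+\sqrt\lambda)^2$. The intermediate range remains open.
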